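# Sample-Optimal Estimation of Robust Statistics in Small Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chien, Ligett and McGregor showed that robust M-, L- and R-estimators can be approximated to within $\epsilon$ from a stream of i.i.d. samples in roughly logarithmic space. Their algorithms pay for this in samples: about $\epsilon^{-3}$ for L-estimators, $\epsilon^{-5}$ for R-estimators and $\epsilon^{-8}$ for smooth redescending M-estimators. We show that this polynomial cost is unnecessary. In all three families, $\tilde O(\epsilon^{-2})$ samples suffice in logarithmic space, and the optimal $O(\epsilon^{-2}\log\delta^{-1})$ samples suffice in polylogarithmic space for failure probability $\delta$. The main tool lists all approximate quantiles of the source in sorted order while remembering almost none of them.

We also determine how far small-space estimation extends beyond these families. A robust statistic needs essentially the same space on a stream as on a short read-only array. Robustness alone is not enough: some everywhere-robust statistics require $\Theta(1/\epsilon)$ words when the number of samples is polynomial.

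**Keywords:** data streams, robust statistics, sample complexity, quantiles

## 1 Introduction

Suppose that independent samples arrive one at a time from an unknown distribution $F$, and that we want a statistic $T(F)$ to within $\epsilon$. Assume that $T$ is $(\sigma,\tau)$-robust: moving $F$ by a distance $d\le\sigma$ moves $T$ by at most $\tau d$. Write $\kappa=\tau/\epsilon$. Evaluating $T$ on $O(\kappa^2)$ stored samples solves the problem, and a quantile sketch [5] reduces the space to $\tilde O(\kappa)$.

Chien, Ligett and McGregor [2] reduced the space to $\tilde O(\log\kappa)$ for the classical families of robust estimators. In most cases, however, their algorithms draw polynomially more than $\kappa^2$ samples.

*Must an algorithm that forgets nearly all of its samples draw many more of them?*

For these families the answer is no. We describe this result first, then turn to arbitrary robust statistics and to earlier work.

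**1) M-, L- and R-estimators**

The following theorem strengthens Theorems 3.3, 3.8, 4.1 and 5.2 of [2], in the same model and under the same robustness hypothesis. Let $L=\log(4\kappa)$.

**Theorem 1.1.** *Let $T$ belong to one of the classes below, as defined in Sections 4–6, and be $(\sigma,\tau)$-robust at $F$. For every $0<\epsilon\le\sigma\tau$, $0<\delta\le1/10$ and integer $s\ge1$, a one-pass algorithm returns $T(F)$ to within $\epsilon$ with probability $1-\delta$. It uses $O(N\log\frac1\delta)$ samples and $O(sL+\log\log\frac1\delta)$ space, plus $O(\log D)$ space in the redescending case.*

| Class | Samples in [2], for constant $\delta$ | $N$ |
|---|---|---|
| Non-redescending M | $\tilde O(\kappa^2)$ | $\kappa^2$ |
| Redescending M | $\tilde O\big((\kappa\rho_\infty/\gamma(\epsilon/2))^4\big)$ | $(\kappa^2+\sigma^{-2}D\log D)(1+L^4/s)$ |
| L | $\tilde O(\kappa^3)$ | $\kappa^2(1+L^4/s)$ |
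| R | $\tilde O(\kappa^5)$ | $\kappa^2(1+L^5/s)$ |

Here $\rho_\infty$ is the supremum of the loss function and $\gamma$ is its modulus of continuity. The quantity $D=2+\log(\rho_\infty/\gamma(\sigma\tau))$ does not depend on $\epsilon$. The middle column counts the samples drawn by Algorithms 2–6 of [2]. Its first and last entries also hide logarithms of the scale of the estimator and of the spread of $F$, respectively. Our bounds depend on neither.

With $s=1$, the space is within the bounds of [2] and the exponent of $1/\epsilon$ is 2 in every class. For Tukey's biweight, where $\gamma(\epsilon)=\Theta(\epsilon)$, the exponent falls from 8 to 2. With $s=L^5$, the number of samples is $O(\kappa^2\log\frac1\delta)$, apart from the term involving $D$. This is optimal in each class (Proposition 8.1).

At $s=1$ the logarithmic space includes $O(L)$ stored samples, whereas [2] stores a constant number. For samples of $w$ bits this difference can be removed: our main subroutine then runs in $O(w+L\log L)$ bits altogether (Theorem 3.2). We do not know whether the polylogarithmic factors at $s=1$, or the term involving $D$, are necessary.

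**2) General Robust Statistics**

The authors of [2] suggest that their results are instances of a broader principle. We identify such a principle. Up to a constant number of words, the space needed to estimate a robust statistic from a stream is the space needed to approximate it on a read-only sorted array of $O(\kappa)$ numbers (Theorem 7.1). This gives constant-word algorithms for statistics outside the three families, such as the median absolute deviation and least trimmed squares. Some computational assumption is needed, since there are everywhere-robust statistics that require $\Omega(\kappa)$ words (Theorem 8.2).

**3) Data Streams**

A single approximate quantile of a random-order stream can be found in very little space. See Guha and McGregor [3], McGregor and Valiant [8], and Qiao and Zhang [10]. Our Lemma 2.5 is a routine of this kind. Calling such a routine separately for each of $\kappa$ quantiles is what produces the cubic bound in [2].

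The closest work in technique is by Lebeda and Tětek [7]. They test identity to a known distribution in Kolmogorov distance, with optimal samples and polylogarithmic space. We borrow two of their ideas. First, small dyadic cells are cheap enough to measure that each can receive fresh samples. Second, batching the cells and varying the accuracy by level removes logarithmic factors. Their cells come from the known distribution. Ours must be discovered, delivered in order, and discarded. Other borrowed ideas are credited where they are used.

**Notation:** Distributions are identified with their cdfs, and $F(x-)$ is a left limit. The point mass at $x$ is $\Delta_x$. We write $\theta=T(F)$, and $\log$ has base 2.

## 2 Robust Statistics: Definitions and Preliminaries

The Lévy distance $d(F,G)$ is the infimum of those $e>0$ for which $F(x-e)-e\le G(x)\le F(x+e)+e$ for all $x$. It is a metric, and it is at most $\sup_x|F(x)-G(x)|$.

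**Definition 2.1** ([2])**.** *$T$ is $(\sigma,\tau)$-robust at $F$ if $|T(G)-T(F)|\le\tau\, d(F,G)$ whenever $d(F,G)\le\sigma$.*

Since $d\le1$, we take $\sigma\le1$. Thus $1\le1/\sigma\le\kappa$.

**The model.** Through Section 6 we measure space as in [2], except where bits are specified. A register holding a sample, a computed point of the line, or a running sum costs one unit. A counter costs its length in bits. The functions that define the estimator are known, and evaluating, integrating or inverting them is free. Algorithms may use random numbers. All sample and space bounds hold in the worst case.

### 2.1 Preliminary Results

As in [2], we break ties by giving each sample an independent uniform label in $[0,1)$. A *point* is a pair (value, label), and points are ordered lexicographically. The *rank* $r(x)$ of a point $x$ is the probability that a sample precedes it. The rank of a sample is uniform on $(0,1)$, and a point $x$ with value $y$ satisfies
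$$F(y-)\le r(x)\le F(y).\tag{1}$$
We include a point $-\infty$ of rank 0. In Sections 2 and 3, $F$ may have an atom at $+\infty$.

**Definition 2.2.** *A list $y_1,\dots,y_k$ is* faithful *to $F$ if $F(y_i-)<i/k$ and $F(y_i)>(i-1)/k$ for every $i$. Its distribution is $\frac1k\sum_i\Delta_{y_i}$.*

By (1), it suffices that $y_i$ be the value of a point with rank in $(\frac{i-1}k,\frac ik)$. The condition constrains each entry separately, so entries taken from different faithful lists again form a faithful list.

**Lemma 2.3.** *A faithful list is sorted, and its distribution $G$ satisfies $\sup_x|G(x)-F(x)|\le1/k$.*

*Proof.* If $y_{i+1}<y_i$, then $i/k<F(y_{i+1})\le F(y_i-)<i/k$, which is impossible. Now suppose that exactly $j$ entries are at most $x$. Then $F(x)\ge F(y_j)>(j-1)/k$ if $j\ge1$, and $F(x)\le F(y_{j+1}-)<(j+1)/k$ if $j<k$. The remaining bounds are trivial. ∎

The next lemma lets us work with constant failure probability.

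**Lemma 2.4.** *Suppose that a procedure returns a number within $\epsilon$ of $\theta$ with probability at least $9/10$. Then $O(\log\frac1\delta)$ consecutive runs yield a number within $2\epsilon$ of $\theta$ with probability $1-\delta$, using $O(1)$ further registers and $O(\log\log\frac1\delta)$ further bits.*

*Proof.* Round each of the $n$ outputs to the nearest multiple of $2\epsilon$, breaking ties upward. Accurate outputs round to at most two values, both within $2\epsilon$ of $\theta$. By Hoeffding's inequality, at least $4n/5$ outputs are accurate with probability $1-\delta$. Some value then occurs at least $2n/5$ times, while every value farther than $2\epsilon$ from $\theta$ occurs at most $n/5$ times.

The Misra–Gries algorithm [9] with nine counters never overestimates a frequency, and underestimates it by at most $n/10$. Return the value with the largest counter. ∎

Our basic operation moves a point forward by a prescribed amount of probability mass. Short moves are cheap. In the algorithm, $C$ is a large absolute constant.

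> **Algorithm 1** Advance$(x,\mu,\beta,\lambda)$
>
> Set $y=x$. For $g=\mu,\mu/2,\mu/4,\dots$, as long as $g>\beta$:
> 1. Let $\Lambda=\lambda+j+2$, where $j$ is the number of iterations after this one.
> 2. Read $\lceil C\mu\Lambda/g^2\rceil$ samples, and let $\hat p$ be the fraction in $[x,y)$. Set $e=\mu-\hat p$.
> 3. Let $n=\lceil C\Lambda/g\rceil$. Take $m=\lfloor(n+1)\min(|e|,2g)\rfloor$ steps, upward if $e>0$ and downward otherwise. A step reads $n$ samples and replaces $y$ by the nearest one in that direction, if there is one.
>
> Return $y$.

**Lemma 2.5.** *Let $0<\beta<\mu$, $\lambda\ge1$ and $r(x)+3\mu/2<1$. With probability at least $1-e^{-\lambda}$, Algorithm 1 returns a sample $y$ with $|r(y)-r(x)-\mu|\le\beta$. It uses $O(1)$ registers, $O(\log(\lambda/\beta))$ bits and*
$$O(\mu\lambda/\beta^2+\lambda^2/\beta)$$
*samples. By reversing the order, we may also move downward.*

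*Proof.* Let $t=r(x)+\mu$. We show that an iteration starting with $|r(y)-t|\le g$ ends with $|r(y)-t|\le g/2$, except with probability $e^{-\Lambda}$. The condition holds initially, and these probabilities sum to at most $e^{-\lambda}$.

The mass of $[x,y)$ is $r(y)-r(x)\in[0,2\mu]$. By Bernstein's inequality, $\hat p$ estimates it to within $g/4$ except with probability $e^{-\Lambda}/2$. In that case $|r(y)+e-t|\le g/4$ and $|e|\le 5g/4$.

For step $i$, let $V_i$ be the distance from the current rank to the nearest of the $n$ new ranks, measured cyclically modulo 1 in the direction of travel. Whatever the past, $V_i$ is the minimum of $n$ independent uniform variables. So the $V_i$ are i.i.d., with mean $1/(n+1)$ and $\Pr[V_i>v]\le e^{-nv}$. Bernstein's inequality for subexponential variables [14] gives
$$\Pr\Big[\Big|\sum_iV_i-\frac m{n+1}\Big|>v\Big]\le2\exp\big(-c\min(n^2v^2/m,\;nv)\big)$$
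for an absolute constant $c>0$. Since $m\le4gn$, this is at most $e^{-\Lambda}/2$ for $v=g/8$.

Also, $m/(n+1)$ is within $g/8$ of $|e|$. Displacing $r(y)$ by $\sum_iV_i$ therefore gives a number within $g/2$ of $t$. This number lies in $(0,1)$, so no step wraps around and the $V_i$ are the true displacements. This proves the claim.

An iteration reads $O(\mu\Lambda/g^2+\Lambda^2/g)$ samples, and $g>2^j\beta$. Summing over $j$ gives the sample bound. Every counter is at most polynomial in $\lambda/\beta$. ∎

## 3 Order Statistics

A *sweep* outputs a list $y_1,\dots,y_k$ one entry at a time. It may be suspended between entries while other routines read the stream. A *descending* sweep starts from $y_k$, and is obtained by reversing the order.

**Theorem 3.1.** *Let $k\ge2$ and $s\le k$ be powers of two, and let $q\le k^{O(1)}$. One can perform $q$ consecutive sweeps in space $O(s\log k)$ using*
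$$O\big(k^2(1+q\log^4k/s)\big)$$
*samples, so that all $q$ lists are faithful with probability at least $0.99$.*

In applications we round $s$ down to a power of two and cap it at $k$. This affects only constants, because $\log^4k=O(k)$.

The idea is to locate each quantile relative to a nearby one that is already known. There will be about $2^l$ moves of length $2^{-l}$. Each costs about $2^{-l}k^2$ samples, so each length costs about $k^2$ in all.

Let $K=2k=2^H$. For $0<i<K$, the *level* of $i$ is the integer $l$ for which $i/K$ is an odd multiple of $2^{-l}$. Its *parent* is $i'=i-K2^{-l}$. Define
$$x_0=-\infty,\qquad x_i=\mathrm{Advance}(x_{i'},2^{-l},\alpha_l,\lambda_l),\qquad \alpha_l=\frac{2^{-l/4}+1/H}{2000K}.$$
Take $\lambda_l=l+7$ for $l\le\log s$, and $\lambda_l=\ln(1000qK)=O(H)$ otherwise. A *block* of depth $l$ consists of the points indexed by $s$ consecutive multiples of $K2^{-l}$.

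> **Algorithm 2** Sweep
>
> **Preprocessing, done once.** For $l=1,\dots,\log s$, compute all points of level $l$ in parallel on the same samples. Together with $x_0$ they form the root block, of depth $\log s$.
>
> **Visit**(block of depth $l$).
> 1. If $l=H$, output the values of the odd-indexed points in order, and return.
> 2. Compute the $s$ points of level $l+1$ whose parents lie in the block, in parallel on the same samples.
> 3. Cut the $2s$ points into two blocks of depth $l+1$. Visit the left block, then the right block.
>
> Each sweep is a call to Visit(root).

*Proof of Theorem 3.1.* Parallel calls are dependent, but each sees fresh i.i.d. samples, and we use only a union bound. The failure probabilities sum to at most
$$\sum_{l\ge1}2^{l-1}e^{-l-7}+qK\cdot\frac1{1000qK}<0.003.$$

Levels strictly decrease along a chain of parents. Hence, as long as all calls succeed,
$$|r(x_i)-i/K|\le\sum_{l=1}^H\alpha_l\le\frac1{200K}.\tag{2}$$
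The parent of a level-$l$ index satisfies $i'/K\le1-2\cdot2^{-l}$, so (2) also supplies the hypothesis of Lemma 2.5 for the next call. By (2), $x_{2j-1}$ has rank in $(\frac{j-1}k,\frac jk)$. The output is therefore faithful.

A parallel round at level $l$ reads $n_l=O(2^{-l}\lambda_l/\alpha_l^2+\lambda_l^2/\alpha_l)$ samples. For the preprocessing, use $1/\alpha_l=O(K2^{l/4})$ to obtain
$$\sum_{l\le\log s}n_l=O\Big(\sum_{l\le H}\big(K^2l\,2^{-l/2}+Kl^22^{l/4}\big)\Big)=O(K^2).$$
A sweep has $2^{l-1}/s$ rounds at each level $l>\log s$. Here use $1/\alpha_l=O(KH)$, so that the level costs
$$\frac{2^l}s\cdot O(2^{-l}K^2H^3+KH^3)=O(K^2H^3/s).$$
There are at most $H$ levels, which gives the sample bound. The recursion holds $O(H)$ blocks, and each of the $s$ active calls uses $O(H)$ space. ∎

### 3.1 Storing a Constant Number of Samples

**Theorem 3.2.** *If the values are $w$-bit integers, Theorem 3.1 holds for $s=1$ with a total of $O(w+\log k\log\log k)$ bits.*

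When a stacked point is needed again, the sweep has already arrived next to it. A short hint therefore suffices to find it again. The hints are Karp–Rabin fingerprints [6].

*Proof.* View a point as an infinite binary string: its value, followed by the expansion of its label. We will read $k^{O(1)}$ samples. So for some $W=w+O(H)$ with $W\ge H$, no two samples agree on their first $W$ bits, except with probability $0.001$. We analyze the algorithm on infinite strings and count such an agreement as a failure. Otherwise, all comparisons below are determined by the first $W$ bits.

Let $\beta=1/(800KH)$. We replace each newly computed point by one whose rank is larger by at most $4\beta$. The bound in (2) becomes $0.01/K$, which still suffices for the proof of Theorem 3.1. All new calls below use $\lambda=\Theta(H)$, with a large enough constant.

*Storing a point.* Let $x$ be the point just computed for index $i$, and let $x^+=\mathrm{Advance}(x,3\beta,\beta,\lambda)$. The interval $[x,x^+]$ has mass between $2\beta$ and $4\beta$. Let $v$ be the longest common prefix of $x$ and $x^+$, so that $|v|<W$. Redefine $x_i=v1000\cdots$. Then $x<x_i\le x^+$, and every point of $[x,x^+]$ has prefix $v$.

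Next move up and down from $x$ by $0.5/K$, with accuracy $0.05/K$. This gives an interval $I$ of mass at most $2/K$ that contains all points with rank within $0.4/K$ of $i/K$. For a prime $p$, call a point of $I$ an *impostor* if its $|v|$-bit prefix, read as an integer, differs from $v$ but is congruent to $v$ modulo $p$.

A positive integer below $2^W$ has at most $W$ prime factors. So if $p$ is uniform among the first $12800\,WH$ primes, the expected mass of impostors is at most $\beta/8$. With probability at least $1/2$ it is at most $\beta/4$.

Try $O(\lambda)$ random primes, testing each on $O(\lambda/\beta)$ fresh samples. Accept the first whose observed fraction of impostors is at most $\beta/2$. By Chernoff bounds, except with probability $e^{-\lambda}$, a prime is accepted and its impostors have mass at most $\beta$. Push only the hint $(|v|,p,v\bmod p)$, which has $O(\log W)$ bits.

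*Recovering a point.* When $x_i$ is popped, the last leaf visited was $x_{i-1}$, which we keep in a register. Advance from it by $0.9/K$ and by $1.1/K$, with accuracy $0.05/K$. The results have ranks $(i-0.1\pm0.06)/K$ and $(i+0.1\pm0.06)/K$. The interval $I'$ between them therefore satisfies $[x,x^+]\subseteq I'\subseteq I$.

Read $O(\lambda/\beta)$ samples, and consider those in $I'$ whose $|v|$-bit prefix has the stored residue. Those with prefix $v$ have mass at least $2\beta$, and the others have mass at most $\beta$. Except with probability $e^{-\lambda}$, the prefix $v$ is a strict majority among them. The Misra–Gries algorithm with one counter then finds $v$, and hence $x_i$.

*Accounting.* Since $1\le i\le K-1$, all the moves above satisfy the hypothesis of Lemma 2.5. There are $O(qK)$ new failure events, of total probability at most $0.001$. Each index costs $O(\lambda^2/\beta)=O(KH^3)$ further samples, which is within the bound. The space is $O(W+H\log W)$ bits. This is $O(W+H\log H)$, as one sees by treating $W\le H^2$ and $W>H^2$ separately. ∎

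## 4 M-estimators

Both arguments in this section use robustness as [2] does, by placing a little mass where it has the greatest effect. Note that $d(F,(1-\eta)F+\eta\Delta_x)\le\eta$.

### 4.1 Non-redescending M-estimators

Let $\psi$ be odd, nondecreasing and bounded, scaled so that $\sup\psi=1$. Put $\Psi_G(u)=\int\psi(x-u)\,dG(x)$. The estimator $T(G)$ is a zero or sign change of this nonincreasing function. Thus $\Psi_G(u)>0$ implies $T(G)\ge u$, and $\Psi_G(u)<0$ implies $T(G)\le u$.

**Theorem 4.1.** *Theorem 1.1 holds for non-redescending M-estimators, with $O(1)$ registers and $O(L+\log\log\frac1\delta)$ bits.*

No sweep is needed here. We use the familiar fact that such an estimator is the median of a smoothed distribution.

*Proof.* Let $X\sim F$, and let $Z$ be independent with cdf $(1+\psi(z+))/2$. Put $Y=X-Z$, which we can sample. Since $2\Pr[Z<z]-1\le\psi(z)\le2\Pr[Z\le z]-1$, we have
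$$2\Pr[Y>u]-1\le\Psi_F(u)\le2\Pr[Y\ge u]-1.$$

Let $\eta=1/\kappa\le\sigma$. Run Advance$(-\infty,1/2,\eta/4,3)$ on samples of $Y$, and let $y$ be the value returned. This takes $O(\kappa^2)$ samples and succeeds with probability above $9/10$.

On success, (1) gives $\Psi_F(u)\ge-\eta/2$ for every $u<y$. Choose $x$ with $\psi(x-u)>1/2$, and let $G=(1-\eta)F+\eta\Delta_x$. Then $\Psi_G(u)>0$, so $\theta\ge T(G)-\epsilon\ge u-\epsilon$. Hence $\theta\ge y-\epsilon$, and symmetrically $\theta\le y+\epsilon$. Run this with $\epsilon/2$ in place of $\epsilon$ and apply Lemma 2.4. ∎

### 4.2 Redescending M-estimators

Let $\rho$ be even, continuous and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $0<\rho_\infty=\sup\rho<\infty$. We do not need $\rho$ to be eventually constant. The estimator $T(G)$ is a global minimizer of $R_G(u)=\int\rho(x-u)\,dG(x)$, and we write $R=R_F$. The modulus of continuity of $\rho$ is
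$$\gamma(z)=\sup_{y\ge0}\big(\rho(y+z)-\rho(y)\big).$$
It is continuous, nondecreasing and subadditive, and it rises from $0$ to $\rho_\infty$.

**Theorem 4.2.** *Theorem 1.1 holds for redescending M-estimators.*

The function $R$ may have many local minima. On any window, however, it is a scaled difference of two cdfs, which two sweeps can trace. Shrinking the window reduces the scale factor, and this avoids the powers of $\rho_\infty/\gamma(\epsilon/2)$ in [2]. We begin with a variant of [2, Lemma 3.9].

**Lemma 4.3.** *If $0<\eta\le\sigma$, $z>0$ and $|u-\theta|\ge z+\tau\eta$, then $R(u)-R(\theta)\ge\eta\gamma(z)$.*

*Proof.* By symmetry assume $u>\theta$. Fix $y\ge0$. Let $G=(1-\eta)F+\eta\Delta_{u+y}$ and $\theta'=T(G)$. Robustness gives $\theta'\le u-z$. Since $R_G(u)\ge R_G(\theta')$,
$$(1-\eta)\big(R(u)-R(\theta')\big)\ge\eta\big(\rho(u+y-\theta')-\rho(y)\big)\ge\eta\big(\rho(y+z)-\rho(y)\big).$$
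The left side is at most $R(u)-R(\theta)$, because $\theta$ minimizes $R$. Take the supremum over $y$. ∎

**Lemma 4.4.** *Let $I$ be a closed interval of finite positive length and $\Gamma=\gamma(|I|)$, or let $I=\mathbb R$ and $\Gamma=\rho_\infty$. With probability at least $0.98$, two sweeps of length $k$ find $u\in I$ with $R(u)\le\inf_IR+4\Gamma/k$.*

*Proof.* Let $p$ be the left endpoint of $I$, and write $t_+=\max(t,0)$. For $u\in I$ define
$$A_x(u)=\frac{\rho((u-x)_+)-\rho((p-x)_+)}\Gamma,\qquad B_x(u)=\frac{\rho((x-p)_+)-\rho((x-u)_+)}\Gamma,$$
taking limits if $p=-\infty$. Both functions are continuous and nondecreasing, start at 0, and stay at most 1. Regard them as distributions on $I\cup\{+\infty\}$, with the missing mass at $+\infty$.

Let $A$ and $B$ be their averages over $x\sim F$. One sample from $F$ yields one sample from $A$ or $B$, by inverting $A_x$ or $B_x$ at a uniform number. Since $\rho(x-u)=\rho((u-x)_+)+\rho((x-u)_+)$, we have
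$$R(u)=\text{constant}+\Gamma\big(A(u)-B(u)\big)\qquad(u\in I).$$

Sweep $A$ and $B$, and let $\hat A$ and $\hat B$ be the distributions of the two lists. Merge the lists as they are produced, counting the entries taken from each. This traces the step function $\hat A-\hat B$, so we can retain a point of $I$ where it is smallest. By Lemma 2.3, it differs from $A-B$ by at most $2/k$ everywhere, and the bound follows. ∎

For $j\ge1$, let $z_j$ be the least $z$ with $\gamma(z)=2^{-j}\rho_\infty$. Subadditivity gives $z_{j+1}\le z_j/2$. Let $J$ be the first index with $z_J\le\epsilon/4$, and reset $z_J=\epsilon/4$. Define
$$\eta_j=\min(\sigma,z_j/\tau),\qquad \delta_j=\frac{\delta}{4\min(j,J-j+1)^2},$$
and let $k_j$ be the least power of two above $128/\eta_j$.

> **Algorithm 3** Redescending M-estimators
>
> Set $I_1=\mathbb R$. For $j=1,\dots,J$:
> 1. Run the procedure of Lemma 4.4 on $I_j$ with $k=k_j$, repeating it as in Lemma 2.4 for accuracy $4z_j$ and failure probability $\delta_j$. Call the result $u_j$.
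> 2. Set $I_{j+1}=[u_j-4z_j,\,u_j+4z_j]$.
>
> Output $u_J$.

*Proof of Theorem 4.2.* Suppose that $\theta\in I_j$. For $j>1$, the scale factor of $I_j$ satisfies
$$\Gamma=\gamma(8z_{j-1})\le8\gamma(z_{j-1})\le16\gamma(z_j).$$
The bound $\Gamma\le16\gamma(z_j)$ also holds for $j=1$. A successful run thus returns $u$ with $R(u)-R(\theta)<\eta_j\gamma(z_j)$. By Lemma 4.3, $|u-\theta|<z_j+\tau\eta_j\le2z_j$.

Lemma 2.4 now gives $|u_j-\theta|\le4z_j$, and hence $\theta\in I_{j+1}$, except with probability $\delta_j$. Since $\sum_j\delta_j\le\delta$ and $4z_J=\epsilon$, the algorithm is correct.

Every $k_j$ is $O(\kappa)$, so stage $j$ reads $O(\eta_j^{-2}(1+L^4/s)\log\frac1{\delta_j})$ samples. If $z_j>\sigma\tau$, then $j<J$ and $2^{-j}\rho_\infty\ge\gamma(\sigma\tau)$, so $j\le D$. Over these stages,
$$\sum_j\eta_j^{-2}\log\tfrac1{\delta_j}=O\big(\sigma^{-2}D\log D\,\log\tfrac1\delta\big).$$
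In all other stages $\eta_j=z_j/\tau\ge2^{J-j-3}/\kappa$, so the corresponding sum is
$$O\Big(\kappa^2\sum_{i\ge0}4^{-i}\log\frac{i+2}\delta\Big)=O\big(\kappa^2\log\tfrac1\delta\big).$$
The same inequality shows that there are $O(L)$ such stages. Hence $J\le D+O(L)$, and the counters fit in the stated space. ∎

**Remark:** Rounding the samples of $A$ and $B$ up to a grid of spacing $\xi$, where $\gamma(\xi)\le\Gamma/k$, changes each cdf by at most $1/k$. Our choice of $k_j$ allows for this. Theorem 3.2 then applies, with $w$ the bit length of the rounded values.

## 5 L-estimators

An L-estimator has the form $T(G)=\int G^{-1}(t)\,dh(t)$, where $G^{-1}(t)=\sup\{x:G(x)<t\}$ and $h$ is a finite signed measure on $(0,1)$. Any normalizing constant is absorbed into $h$. We allow atoms and negative weights, and assume no smoothness.

**Theorem 5.1.** *Theorem 1.1 holds for L-estimators.*

*Proof.* Let $k$ be the least power of two with $k\ge2\kappa$. Perform one sweep and accumulate
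$$\sum_{i=1}^k h\big((\tfrac{i-1}k,\tfrac ik]\big)\,y_i.$$
If the list is faithful, this sum is exactly $T(G)$ for its distribution $G$. Moreover $d(F,G)\le1/k\le\sigma$, so the error is at most $\tau/k\le\epsilon/2$. Theorem 3.1 with $q=1$ and Lemma 2.4 complete the proof. ∎

## 6 R-estimators

Let $a$ be integrable on $[0,1]$ and not almost everywhere zero, with $a(1-t)=-a(t)$ and $a\ge0$ on $(\frac12,1]$. Let $G_u$ be the equal mixture of $G$ and its reflection in $u$. The *score* of $x$ is the average of $a$ over $[G_u(x-),G_u(x)]$, or the value of $a$ if this interval is a point. Let $S_G(u)$ be the mean score under $G$.

The R-estimator $T(G)$ is a point where $S_G$ crosses zero, in the sense that
$$S_G(u)>0\ \Rightarrow\ T(G)\ge u,\qquad S_G(u)<0\ \Rightarrow\ T(G)\le u.\tag{3}$$
If $a$ is nondecreasing, then $S_G$ is nonincreasing, and every zero or sign change satisfies (3). This covers the median, Hodges–Lehmann and normal scores estimators. For other $a$ we take (3) as part of the definition. The binary search in [2] relies on it as well.

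**Theorem 6.1.** *Theorem 1.1 holds for R-estimators.*

We search for the crossing, evaluating $S$ by a pair of sweeps. It is classical that for a finite list, $S$ changes only at averages of two entries (see [1]). We therefore use averages of two samples as pivots, which makes the search independent of the spread of $F$.

Let $k$ be the least power of two with $k\ge20\kappa$, and let $\epsilon'=2\tau/k\le\epsilon/10$.

**Lemma 6.2.** *Given $u$, one faithful ascending sweep and one faithful descending sweep suffice to compute $S_G(u)$ exactly, for the distribution $G$ of some faithful list. This takes $O(1)$ further registers and $O(\log k)$ further bits.*

*Proof.* Consume the list from its two ends, always removing the end entry that is farther from $u$. Fetch each index only once: from the ascending sweep if it is first reached on the left, and from the descending sweep otherwise. The fetched entries form a faithful list, which is sorted. They are therefore removed in nonincreasing order of distance from $u$.

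Suppose that $m$ entries have been removed, and that the next distance is positive and is shared by $n_+$ entries above $u$ and $n_-$ entries below it. These entries contribute $(n_+-n_-)/k$ times the average of $a$ over
$$\Big[1-\frac{m+n_++n_-}{2k},\ 1-\frac m{2k}\Big].$$
Entries equal to $u$ have score zero. A running sum of the contributions gives $S_G(u)$. ∎

We call this computation a *test* at $u$. Different tests use different lists, but the next lemma shows that each points in the right direction. Its reflection step comes from [2, Lemma 5.5].

**Lemma 6.3.** *Let $G$ be the distribution of a faithful list. If $S_G(u)\ge0$, then $\theta\ge u-\epsilon'$. If $S_G(u)\le0$, then $\theta\le u+\epsilon'$.*

*Proof.* By symmetry we prove only the first claim. It suffices to find $G'$ with $d(G,G')\le1/k$ and $S_{G'}(u)>0$. Then $d(F,G')\le2/k\le\sigma$, and (3) and robustness apply. If $S_G(u)>0$, take $G'=G$. So assume $S_G(u)=0$.

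If some entry below $u$ has a negative score, reflect it in $u$. This preserves $G_u$ and makes the mean score positive.

Otherwise all scores vanish. Then $a$ vanishes almost everywhere outside $[G_u(u-),G_u(u)]$. Hence some entries equal $u$, and $a$ has positive integral over the upper half of this interval. Move those entries to $u+\xi$, where $0<\xi\le1/k$ is smaller than the distance from $u$ to any other entry. Their scores become positive, and the other scores remain zero. ∎

Let $\bar X$ denote the average of two independent samples from $F$.

**Lemma 6.4.** *If an open interval $I$ has $p=\Pr[\bar X\in I]\le1/(4k^2)$, then $S_G$ is constant on $I$ for the distribution $G$ of some faithful list.*

*Proof.* Let $y_i=F^{-1}(U_i)$, where the $U_i$ are independent and $U_i$ is uniform on $(\frac{i-1}k,\frac ik)$. This list is faithful, and the laws of its entries average to $F$. So the expected number of pairs $i<j$ with $(y_i+y_j)/2\in I$ is at most $k^2p/2\le1/8$.

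Since $I$ is convex, $\Pr_{X\sim F}[X\in I]^2\le p$. The expected number of entries in $I$ is therefore at most $k\sqrt p\le1/2$.

Hence some faithful list has no entry and no pairwise average in $I$. As $u$ ranges over $I$, no entry of this list changes sides. The order of the distances $|y_i-u|$, including ties, does not change either. So the scores are constant. ∎

> **Algorithm 4** R-estimators
>
> 1. Set $(u^-,u^+)=(-\infty,\infty)$, $n=1600k^2$ and $t=\lceil\log_{4/3}(100n)\rceil$.
> 2. Repeat $n$ times: draw $u\sim\bar X$. If $u\in(u^-,u^+)$, test at $u$, and set $u^-=u$ if the result is nonnegative and $u^+=u$ otherwise. Abort if more than $t$ tests are needed.
> 3. If neither endpoint is finite, abort. If exactly one is finite, output it.
> 4. Otherwise test at the midpoint. Output $u^+$ if the result is nonnegative, and $u^-$ otherwise.

*Proof of Theorem 6.1.* First consider Step 2 without the limit on tests. Let $p=\Pr[\bar X\in(u^-,u^+)]$. A pivot that falls in the interval can be written as the $V$-quantile of the conditional law of $\bar X$, with $V$ uniform. The two open subintervals have mass at most $Vp$ and $(1-V)p$. Whichever is kept, the expected new mass is at most $p\,\mathbb E\max(V,1-V)=3p/4$.

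This has two consequences. First, the expected mass after $t$ tests is at most $(3/4)^t$, counting it as zero if fewer tests occur. A further test therefore occurs within the $n$ draws with probability at most $n(3/4)^t\le0.01$.

Second, let $e_i$ be the expected mass after $i$ draws. A draw causes a test with probability $p$, so Jensen's inequality gives $e_{i+1}\le e_i-e_i^2/4$. Thus $1/e_{i+1}\ge1/e_i+1/4$, and $e_n\le4/n$. By Markov's inequality, the final mass exceeds $1/(4k^2)$ with probability at most $0.01$.

Apply Theorem 3.1 in each direction with $q=t+1=O(L)$. With probability at least $0.96$, all sweeps are faithful, Step 2 does not abort, and the final mass is at most $1/(4k^2)$. Assume that this happens.

By Lemma 6.3, $u^--\epsilon'\le\theta\le u^++\epsilon'$. Take $G$ from Lemma 6.4. If $S_G\ge0$ on the final interval, then Lemma 6.3, with $u$ tending to $u^+$, shows that $u^+$ is finite and $\theta\ge u^+-\epsilon'$. Otherwise $u^-$ is finite and $\theta\le u^-+\epsilon'$. So $\theta$ is within $\epsilon'$ of a finite endpoint, which justifies Step 3.

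Suppose that Step 4 outputs $u^+$ although $\theta$ is within $\epsilon'$ of $u^-$. The last test gives $\theta\ge(u^-+u^+)/2-\epsilon'$, so $u^+-u^-\le4\epsilon'$. The other case is symmetric. The error is therefore at most $5\epsilon'\le\epsilon/2$.

The pivots cost $O(k^2)$ samples, and the sweeps cost $O(k^2(1+L^5/s))$. Lemma 2.4 completes the proof. ∎

This completes the proof of Theorem 1.1. For $w$-bit samples we may substitute Theorem 3.2 for Theorem 3.1. The $s=1$ sample bounds for L- and R-estimators then hold with $O(1)$ registers and $O(w+L\log L+\log\log\frac1\delta)$ bits.

## 7 General Robust Statistics

We now drop all assumptions on the form of $T$. Samples lie in $[U]=\{1,\dots,U\}$, a word has $w=\lceil\log U\rceil\ge1$ bits, and space is counted in bits. An *array algorithm* has read-only access to a sorted list of $k$ elements of $[U]$, and approximates $T$ at the distribution of that list.

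**Theorem 7.1.** *Let $T$ be $(\sigma,\tau)$-robust at $F$, let $\epsilon\le\sigma\tau$, and let $k\ge\kappa$. Suppose that an array algorithm uses $b$ bits and at most $q\ge4$ probes, and has error at most $\epsilon$ with probability $p$ on every list. Then a stream algorithm returns $T(F)$ to within $2\epsilon$ with probability $p-0.02$. It uses*
$$b+O(w+\log k+\log\log q)\ \text{ bits}\qquad\text{and}\qquad O\big(qk^4w^3\log(qw)\big)\ \text{ samples.}$$

There is an immediate converse. Feeding a stream algorithm the entries at uniformly random positions turns it into an array algorithm, at a cost of $O(w+\log k)$ bits. So for statistics that are robust throughout $[U]$, the two space complexities agree up to these additive terms and constant changes in accuracy and confidence.

The difficulty in Theorem 7.1 is that repeated probes must receive the same answer, although we cannot store the answers. We use a random shift to make recomputation consistent, as Saks and Zhou [12] do for matrix powers. The reproducible medians of Impagliazzo et al. [4] are closely related.

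*Proof.* Let $M=200k(w+1)$. Choose $\xi$ uniformly from $\{\frac1{4M},\frac2{4M},\dots,\frac M{4M}\}$ and store it. Put $t_i=(i-\frac12)/k$. Define $y_i$ by a binary search over $[U]$ which, at a candidate $m$,

- goes right if $F(m)<t_i-\xi/k$;
- goes left if $F(m-1)>t_i+\xi/k$;
- otherwise stops and returns $m$.

Every move is toward $F^{-1}(t_i)$, and the search stops if it reaches that value. Its path is thus a prefix of the ordinary binary search path to $F^{-1}(t_i)$. That path has at most $w+1$ candidates and does not depend on $\xi$. By the stopping rule, $y_1,\dots,y_k$ is faithful.

Over all $i$, at most $2k(w+1)$ comparisons can arise. For each of them, at most one choice of $\xi$ brings the two sides closer than $1/(8Mk)$. So with probability at least $0.99$, every comparison has at least this margin.

Run the array algorithm, and recompute $y_i$ whenever it is probed. Decide each comparison from $O(M^2k^2\log(qw))$ fresh samples. By Hoeffding's inequality, the at most $2q(w+1)$ decisions are all correct with probability $0.99$. The array algorithm then sees one fixed faithful list, whose statistic is within $\tau/k\le\epsilon$ of $T(F)$. The additional memory holds only $\xi$, the state of one binary search, and two counters. ∎

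**Example:** The median absolute deviation and the scale estimators $S_n$ and $Q_n$ of [11] can be computed from an array by a constant number of nested counting loops. The univariate least median of squares and least trimmed squares estimators can be computed by trying every contiguous half of the array. Wherever they are robust, each can therefore be estimated with $O(w+\log\kappa)$ bits and $\mathrm{poly}(\kappa,w)$ samples.

## 8 Lower Bounds

We first confirm, by the standard two-point method, that the sample bound of Theorem 1.1 cannot be improved.

**Proposition 8.1.** *Let $\sigma=1/20$, $\tau\ge5$, $\epsilon\le\tau/40$ and $\delta\le1/10$. Each of the four classes contains an estimator for which the task of Theorem 1.1 needs $\Omega(\kappa^2\log\frac1\delta)$ samples, whatever the space.*

*Proof.* Let $\ell=(\tau-1)/4\ge1$ and $c=4\epsilon/\ell\le1/2$. Let $F_\pm$ have density $(1\pm c)/\ell$ on $[0,\ell/2]$ and $(1\mp c)/\ell$ on $(\ell/2,\ell]$. Their medians differ by $\ell c/(1+c)>2\epsilon$, and their Kullback–Leibler divergence is $O(c^2)$. The two error probabilities of any test on $m$ samples sum to at least $\frac12e^{-m\,\mathrm{KL}}$ [13]. Distinguishing them therefore takes $\Omega(\kappa^2\log\frac1\delta)$ samples.

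It remains to check robustness. Let $G$ be at Lévy distance $d\le1/20$ from $F_\pm$. The densities are at least $1/(2\ell)$. So any $u$ satisfying
$$G(u)\ge\tfrac12-d,\qquad G(u-)\le\tfrac12+d\tag{4}$$
is within $d+4\ell d=\tau d$ of the median of $F_\pm$. This handles the median, which is a non-redescending M-estimator, an L-estimator and an R-estimator.

For the redescending class take $\rho(x)=\min(|x|,10\ell)$. All but $2d$ of the mass of $G$ lies in $[-d,\ell+d]$. Thus $R_G(\ell/2)\le1.55\ell$, while $R_G>2\ell$ at distance $3\ell$ or more from $[0,\ell]$. At a minimizer $u$, therefore, only the exceptional mass $2d$ can be truncated. The right derivative at $u$ is nonnegative and at most $2G(u)-1+2d$. This gives the first half of (4), and the left derivative gives the second. ∎

Finally, a counting argument shows that robustness does not by itself imply small space. Here a $b$-bit algorithm has $2^b$ states, with arbitrary randomized transitions that may depend on time.

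**Theorem 8.2.** *Let $\kappa$ be sufficiently large and $U\ge\kappa^2$. There is a statistic $T$, $(1,\tau)$-robust at every distribution, with the following property. Any algorithm that uses $b$ bits and $m$ samples, and returns $T(F)$ to within $\epsilon$ with probability $2/3$ for all $F$ on $[U]$, satisfies*
$$b+\log m=\Omega(\kappa\log U).$$

This is tight, since storing one faithful list takes $O(\kappa\log U)$ bits and determines every robust statistic to within $\epsilon$.

*Proof.* Let $k=\lfloor\kappa/3\rfloor$ and $n=\lfloor U/k\rfloor$. Take $k$ disjoint intervals of $n$ integers in $[U]$. Let $\mathcal F$ consist of the distributions of the $P=n^k$ lists that have one entry in each interval. For large $\kappa$ we have $\log P=\Omega(\kappa\log U)$ and $U\le P^{1/10}$.

Two members of $\mathcal F$ have cdfs that differ by $1/k$ throughout a unit interval on which both are constant. Their Lévy distance is therefore at least $1/k$. For a nonempty $\mathcal A\subseteq\mathcal F$, define
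$$T_{\mathcal A}(F)=\tau\min_{G\in\mathcal A}d(F,G).$$
By the triangle inequality, this statistic is $(1,\tau)$-robust everywhere. It is 0 on $\mathcal A$ and at least $3\epsilon$ on $\mathcal F\setminus\mathcal A$. An estimator for it thus decides membership in $\mathcal A$ with probability $2/3$.

Let $M=\lfloor P^{1/10}\rfloor$. A decision algorithm with $b+\log m\le\log M$ can be padded to have $M$ states and read $M$ samples. It is then described by at most $2UM^3$ transition and acceptance probabilities.

Round these to multiples of $1/(40M^2)$, keeping the total of each distribution equal to 1. Each transition changes by at most $1/(40M)$ in variation distance, so the overall acceptance probability changes by at most $1/20$. The rounded algorithm therefore still determines $\mathcal A$.

The number of rounded algorithms is at most $(40M^2+1)^{2UM^3}$, which is less than $2^P-1$ for large $\kappa$. Hence some $T_{\mathcal A}$ has no algorithm with $b+\log m\le\log M$. ∎
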